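# Loss Fluctuations in Network Queues with $k$-wise Independent Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buffer of size $L$ fed by independent arrivals at critical load loses packets in bursts: the variance-to-mean ratio of the loss in $N$ steps grows as $\sqrt N$ for $1\ll N\ll L^2$. We find how much of this law survives in the random-walk model when only every $k$ arrivals are independent, for fixed $k\ge4$. Let $N=L^\theta$ with $0<\theta<2$, and allow the stationary traffic to depend on $L$ and $N$. The smallest possible ratio is $L^{\max(0,\theta-1)+o(1)}$, whatever the value of $k$. The largest is $\min\{N,\sqrt N(L/\sqrt N)^{1/(k_*-1)}\}L^{o(1)}$, where $k_*=2\lfloor k/2\rfloor$. In particular, the absence of traffic correlations up to any fixed order does not force the $\sqrt N$ law.

## I. Introduction

Random walks describe many storage systems, from reservoirs and inventories to the memory buffers of routers. The usual justification is that the input shows no correlations. Only finitely many orders of correlation can be checked, so it is important to know which predictions follow from these orders and which need full independence.

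Data losses provide a sensitive test, because they occur only at the boundary of the walk. Lerner, Yurkevich, Stepanenko and Constantinou [1] (see also [2], [3]) studied a single buffer of size $L$ whose arrival and service rates are equal. They found a mean loss rate of order $1/L$ and, for $1\ll N\ll L^2$, a variance-to-mean ratio of order $\sqrt N$. This growth reflects correlations between losses that decay as the inverse square root of time. They traced these fluctuations to the boundary conditions and obtained the same laws in a diffusion model.

In this paper we keep their discrete queue and its dropping rule. Of the stationary traffic we assume only that its correlation functions vanish up to a fixed order $k\ge4$. The mean loss rate is then still of order $1/L$, but the variance-to-mean ratio can change by a power of $L$ in either direction. We determine both extreme exponents, using examples tuned to the buffer size and, for the upper exponent, to the window length.

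The two directions behave differently. The upper exponent approaches that of [1] as $k$ grows, while the lower one does not move at all. For every $k$ and $\varepsilon>0$ there is such a traffic that *never* loses more than $O(\ln L)$ packets in $L^{1-\varepsilon}$ consecutive steps. In this example the walk approaches its running maximum on a Cantor-like set of dimension close to $1$, instead of the Brownian value $1/2$. The main task is to hide this set from all correlation functions of order at most $k$, at a cost that affects only constants.

Inputs with the same mean and autocorrelation are known to produce very different queues [4]. Walks with $k$-wise independent steps can violate the central limit theorem [5] and can fail to equidistribute modulo an integer [6]. Their maximal displacement is diffusive for $k\ge4$ but need not be for $k\le3$ [7]. These works do not address how the visits to a boundary are distributed in time, which is what governs loss fluctuations. We borrow several standard devices: chaining as in [7], the link between limited independence and moment problems [8], the splitting of block sums from coarse to fine scales [9], and the use of parities to produce $k$-wise independent bits [10]. Hierarchical parity constructions also appear in [5].

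## II. The Discrete Model

Let $\xi_t=1$ if a packet arrives in service interval $t\in\mathbb Z$, and $\xi_t=-1$ otherwise. As in [1], the queue length obeys
$$\ell_t=\min\{L,\max\{0,\ell_{t-1}+\xi_t\}\},$$
and a packet is lost when $\ell_{t-1}=L$ and $\xi_t=1$.

We call the traffic *$k$-wise independent* if it is stationary and any $k$ of the $\xi_t$ are independent fair signs. The load is thus critical. We take $(\xi,\ell)$ jointly stationary. Such a version exists as a limit point of time-averaged laws, and our results hold for every such version.

Let $\mathcal L_N$ be the number of losses in steps $1,\dots,N$. The compressibility of [1] is
$$\chi_N=\frac{\langle\mathcal L_N^2\rangle-\langle\mathcal L_N\rangle^2}{\langle\mathcal L_N\rangle}.$$

**Theorem.** *Fix $k\ge4$ and $0<\gamma<1/k$, and put $k_*=2\lfloor k/2\rfloor$. There are positive constants $c,C,L_0$, depending only on $k$ and $\gamma$, such that the following hold for $L\ge L_0$.*

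*(i) For every $k$-wise independent traffic and $1\le N\le cL^2$, we have $cN/L\le\langle\mathcal L_N\rangle\le CN/L$ and*
$$c\Big(1+\frac NL\Big)\le\chi_N\le\min\Big\{N,\ C\sqrt N\Big(\frac L{\sqrt N}\Big)^{\frac1{k_*-1}}\Big\}.\tag{1}$$

*(ii) There is a $k$-wise independent traffic, depending on $L$, such that almost surely*
$$\mathcal L_N\le C\ln L+C\,\frac NL\Big(\frac{L^2}N\Big)^{\gamma}\qquad\text{for all }1\le N\le L^2.\tag{2}$$
*Consequently $\chi_N$ obeys the same bound.*

*(iii) If $C\ln L\le N\le cL^2$, there is a $k$-wise independent traffic, depending on $L$ and $N$, with*
$$\chi_N\ge c\min\Big\{N,\ \sqrt N\Big(\frac L{\sqrt N}\Big)^{\frac1{k_*-1}-\gamma}\Big\}.\tag{3}$$

Since $\gamma$ is arbitrary, for $N=\lfloor L^\theta\rfloor$ with $0<\theta<2$ the infimum and supremum of $\chi_N$ are $L^{\beta_\mp+o(1)}$, where
$$\beta_-=\max\{0,\theta-1\},\qquad\beta_+=\min\Big\{\theta,\ \frac\theta2+\frac{1-\theta/2}{k_*-1}\Big\}.\tag{4}$$
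Independent traffic has exponent $\theta/2$.

Below, $c$ and $C$ may change from line to line, and $\asymp$ means equality up to such constants. Let $S$ be the free walk, with $S(0)=0$ and $S(t)-S(t-1)=\xi_t$. Write $S(I)$ for its increment over an interval $I$. Its *range* on an interval is its maximum minus its minimum there. We use two pathwise facts.

**(A)** For $t_0\le t\le t'$, the loss in $(t,t']$ is at least
$$S(t')-\max\Big\{S(t_0)+L,\ \max_{[t_0,t]}S\Big\}.$$
Indeed, this loss is at least $\ell_t+S(t')-S(t)-L$. If nothing is lost in $(t_0,t]$, then $\ell_t\ge S(t)-S(t_0)$. Otherwise $\ell_t\ge L+S(t)-S(t'')$, where $t''$ is the time of the last loss.

**(B)** Suppose the range on $[t_0,t_1]$ is less than $L$. If the buffer is full at $t\in[t_0,t_1]$, then $S(t)=\max_{[t_0,t]}S$. The loss between two such times equals the increment of $S$. Indeed, the buffer cannot be both full and empty within $[t_0,t_1]$, so increments of $S$ equal increments of $\ell$ plus losses.

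*Proof of (i).* Let $\rho$ be the range on $[0,N]$. Every subinterval is a disjoint union of dyadic intervals, at most two of each length. Moments of order at most $k$ are those of independent steps, so
$$\|\rho\|_{k_*}\le C\sum_{2^j\le N}(N/2^j)^{1/k_*}2^{j/2}\le C\sqrt N.\tag{5}$$

Hölder's inequality and the second and fourth moments give $\langle S(N)_+\rangle=\langle S(N)_-\rangle\ge\sqrt{N/12}$. By (A), $\mathcal L_N\ge S(N)_+-L$. Taking $N=48L^2$ shows that the mean loss rate is at least $1/(48L)$.

Now let $N\le L^2$, and let $\mathcal L^0$ be the loss in $N$ steps of a buffer that starts empty. Then $\mathcal L^0=\sum_I(S(I)-L)$ for disjoint intervals $I$. Each runs from the last empty time before a loss to the last loss before the next empty time. Put $\tau_j=cL(2^j/N)^{1/8}$, with $c$ chosen so that $2\sum_{2^j\le N}\tau_j\le L$. The dyadic decomposition gives
$$\mathcal L^0\le\sum_jZ_j,\qquad Z_j=\sum_{|Q|=2^j}(S(Q)-\tau_j)_+,$$
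where $Q$ runs over dyadic subintervals of $(0,N]$.

The fourth moment gives $\langle Z_j\rangle\le3N2^j/\tau_j^3$. Also $Z_j\le V_j/\tau_j$, where $V_j=\sum_{|Q|=2^j}S(Q)^2$ has mean at most $N$ and variance at most $2N2^j$. Hence
$$\tau_j\|Z_j\|_2^2\le N\langle Z_j\rangle+\|Z_j\|_2\sqrt{2N2^j}.$$
It follows that $\|Z_j\|_2\le C(N/L)(2^j/N)^{1/4}$, and so $\|\mathcal L^0\|_2\le CN/L$.

A different initial state adds at most $L$ losses. If $\rho<L$, then $\mathcal L_N\le\rho$ by (B). Thus
$$\mathcal L_N\le\mathcal L^0+\min\{L,\rho\}.$$
Taking $N=L^2$ bounds the mean loss rate by $C/L$.

For $Y=\min\{\mathcal L_N,\rho\}$ we have $\mathcal L_N\le Y+\mathcal L^0$, and Hölder's inequality gives
$$\langle Y^2\rangle\le\langle\mathcal L_N\rangle^{\frac{k_*-2}{k_*-1}}\langle\rho^{k_*}\rangle^{\frac1{k_*-1}}.$$
Together with (5), $\langle\mathcal L_N\rangle\asymp N/L$ and $\mathcal L_N\le N$, this proves the upper bound in (1).

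For the lower bound, let $M$ be a large constant multiple of $N$. By the Paley–Zygmund inequality, $S(-M)\ge\sqrt{M/48}$ with probability at least $1/48$. By (5), $\rho\ge\sqrt{M/48}$ has probability at most $1/200$. For $N\le cL^2$, the probability that the range on $[-M,N]$ reaches $L$ is also at most $1/200$. So (B) gives $\Pr(\mathcal L_N=0)\ge1/100$, whence $\chi_N\ge\langle\mathcal L_N\rangle/100$. Since $\mathcal L_N$ is an integer, we also have $\chi_N\ge1-\langle\mathcal L_N\rangle$. These two inequalities complete the proof. ∎

## III. The Hierarchical Model

Both examples come from one construction. Fix an integer $q\ge4$, and put $m=4q$ and $D=\ln q/\ln m$. Take $q$ so large that
$$D\ge1-\gamma,\qquad\kappa:=\frac{2D-1}{k_*-3+2D}\ge\frac1{k_*-1}-\gamma.\tag{6}$$

Divide time into *frames* of length $n=sm^J$, where $s$ is a large even constant and $J$ is chosen in Section IV. Each frame is the root of an $m$-ary tree of subintervals, called *nodes*. A node of depth $j$ has length $n_j=nm^{-j}$.

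We draw the increment of $S$ over each frame and split it repeatedly among children. At depth $J$ we arrange the steps uniformly at random with the prescribed sum. If a node starts at $t$ and has increment $X$, its splitting is described by the *displacement*
$$\Delta_i=S(t+in_j/m)-S(t)-iX/m,\qquad0<i<m.$$
This vector lies in a translate of $(2\mathbb Z)^{m-1}$ determined by $X$. We also regard it as a piecewise linear function on the node, zero at both ends, and write $|\Delta|$ for its maximum norm.

### Matching moments

Let $G$ be the standard Brownian bridge sampled at the points $i/m$, $0<i<m$.

**Lemma 1.** *There are $K_0\ge1$ and $\delta>0$ with the following property. Suppose numbers $(y_\alpha)_{1\le|\alpha|\le k}$ are within $\delta$ of the moments of $aG$ for some $a\in[1/2,1]$. Then any translated cubic lattice of mesh at most $\delta$ carries a probability law, supported in $|x|\le K_0$, with exactly these moments. The same holds with a scalar standard Gaussian in place of $G$.*

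*Proof.* The moment vector of $aG$ is interior to the convex hull of the vectors $(x^\alpha)_\alpha$. Otherwise a nonconstant nonnegative polynomial would have Gaussian mean zero. So a ball around it lies in the hull of finitely many such vectors. A ball of half the radius remains in the hull when the corresponding points $x$ are moved slightly. Compactness in $a$ gives uniform constants. ∎

Let the frame increments $\zeta_f$, $f\in\mathbb Z$, be independent and identically distributed. By Lemma 1 we can take them even, bounded by $K_0\sqrt n$, and with the same first $k$ moments as a sum of $n$ independent signs.

For independent steps, put $\mu_\alpha(X)=\langle\Delta^\alpha\mid X\rangle$ at a node of depth $j$, for $1\le|\alpha|\le k$. We need three properties.

1. The function $\mu_\alpha$ is a polynomial of degree at most $|\alpha|$. This is because averaging a product of $r$ distinct signs over permutations gives a polynomial of degree $r$ in their total.

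2. The coefficient $a_\alpha$ of $X^{|\alpha|}$ is $O(n_j^{-|\alpha|/2})$. By Hoeffding's inequality [11], a sum of $r$ signs sampled without replacement deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2r}$. Hence $|\mu_\alpha(X)|\le Cn_j^{|\alpha|/2}$ for all even $X\in[-n_j,n_j]$. Lagrange interpolation at $|\alpha|+1$ points with spacing of order $n_j$ gives the claim.

3. As $n_j\to\infty$, the numbers $n_j^{-|\alpha|/2}\mu_\alpha(X)$ approach the moments of $(1-X^2/n_j^2)^{1/2}G$, uniformly for $|X|\le n_j/2$. This follows from the same tail bound and the limit theorem for finite populations [12, Theorem 24.1]. That theorem says that the partial sums of a randomly permuted array with sum $0$, sum of squares $1$ and largest absolute entry tending to $0$ converge to the Brownian bridge.

### The splitting rule

Each node $u$ carries an independent fair bit $\sigma_u$, independent of the frame increments. Number its children $0,\dots,m-1$, and call child $i$ *selected* if $i\equiv1+\sigma_u\pmod4$. There are $q$ selected children. A frame is *active*, and so is every selected child of an active node.

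Define two piecewise linear functions on $u$ by their values at the division points:

- $\varphi$ equals $1$ at both ends of each selected child and $0$ at the other division points;
- $\psi$ equals $q^{-1}\#\{\text{selected children with index}<i\}-i/m$ at point $i$.

Both vanish at the ends of $u$ and have norm at most $1$. Adding a multiple of $\varphi$ lifts the selected children. Adding a multiple of $\psi$ moves a uniform slope onto them.

Put $K=6mK_0$ and $K_1=8K\sqrt m$. The *pattern* of a node of depth $j$ in frame $f$ is
$$P=K\sqrt{n_j}\,\varphi+\zeta_fq^{-j}\psi.$$
Since $q\ge\sqrt m$, the second term has norm at most $K_0\sqrt{n_j}$.

Each node also has a *label* $\lambda_u\in\{0,1\}^b$, constructed below. Put $\eta=2^{-b}$. Given all labels, bits and coarser increments, the nodes of one depth are split independently. For $|X|\le K_1\sqrt{n_j}$ the rule is as follows.

**Label zero.** Take $\Delta=P+e$, where the rounding error $e$ satisfies
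$$\langle e^\alpha\rangle=\langle(wG)^\alpha\rangle+a_\alpha X^{|\alpha|},\qquad|e|\le K_0w.$$
By property 2, $a_\alpha X^{|\alpha|}$ is bounded. So for a large constant $w$, Lemma 1 applied to $e/w$ provides such a law on the required lattice. The moments $\nu_\alpha(X)=\langle(P+e)^\alpha\rangle$ are polynomials in $X$, and
$$\deg(\nu_\alpha-\mu_\alpha)<|\alpha|.\tag{7}$$

**Nonzero label.** Take $\Delta$ with moments $(\mu_\alpha-\eta\nu_\alpha)/(1-\eta)$ and with $|\Delta|\le K_0\sqrt{n_j}$. If $s\ge w^2$, then $|\nu_\alpha|\le(2K\sqrt{n_j})^{|\alpha|}$. So property 3 and Lemma 1 provide this law once the constants $b$ and $s$ are large.

In both cases
$$|\Delta|\le(K+2K_0)\sqrt{n_j}\le2K\sqrt{n_j}.\tag{8}$$
Each child therefore has an increment of size at most $(K_1/m+4K)\sqrt{n_j}\le K_1\sqrt{n_{j+1}}$. For large $s$ this is less than half its length, and the rule can be iterated. The conditional moments are
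$$\langle\Delta^\alpha\rangle=\mu_\alpha(X)+\epsilon_u\,[\nu_\alpha(X)-\mu_\alpha(X)],\tag{9}$$
where $\epsilon_u=1$ if $\lambda_u=0$ and $\epsilon_u=-\eta/(1-\eta)$ otherwise. For a uniform label, $\epsilon_u$ has mean zero.

### The labels

Any $k$ labels must look independent and uniform. Yet all active nodes must have label zero wherever the buffer can overflow. We treat deep and shallow nodes separately.

**Lemma 2.** *There is a constant $d$, and a labelling of the nodes of depth at least $d$ by functions of the bits $\sigma$, with two properties. Active nodes have label zero. For any set $U$ of at most $k$ nodes, the labels so defined on $U$ are independent and uniform, conditionally on $(\sigma_u)_{u\in U}$.*

*Proof.* Write a node as $(j,x)$, where $j$ is its depth and $x\in\mathbb Z$ its position among nodes of that depth. Put
$$d_0=0,\qquad d_{g+1}=d_g+kb(d_g+1)m^{d_g},\qquad d=d_k.$$
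For $0\le g<k$, a *task of rank $g$* is a triple
$$(j\bmod(d_g+1),\ x\bmod m^{d_g},\ \beta),\qquad1\le\beta\le b.$$
Assign the tasks of rank $g$ cyclically to the depths congruent to $g$ modulo $k$. Each of them then occurs among any $d_{g+1}-d_g$ consecutive depths.

If $v$ lies in child $i$ of a proper ancestor $a$, define the key $z(a,v)=\sigma_a+i+1\bmod2$. Bit $\beta$ of the label of $v=(j,x)$ is the sum modulo $2$ of the keys $z(a,v)$ over those $a$ whose depth has a task matching $(j,x,\beta)$. All keys of an active node vanish.

It suffices to show that every nonempty sum of label bits from $U$ is conditionally fair. Among its terms choose a bit $\beta$ of a deepest node $v=(j,x)$. Let $a_i$ be the ancestor $i$ generations above $v$, and let $U'$ consist of the nodes of $U$ of depth at most $j$.

The number of nodes of $U'$ in the subtree of $a_{d_g}$ is nondecreasing in $g$ and lies between $1$ and $k$. It is therefore the same for $g$ and $g+1$, for some $g<k$. Choose $a=a_i$ with $d_g<i\le d_{g+1}$ whose task has rank $g$ and matches $(j,x,\beta)$.

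By the choice of $g$, we have $a\notin U$, and every node of $U'$ below $a$ lies in the subtree of $a_{d_g}$. Of these nodes, only $v$ has the two residues of the task. Thus $\sigma_a$ occurs exactly once in the sum, which is therefore conditionally fair. ∎

The nodes of depth less than $d$ need a constant number $b'$ of label bits per frame. These nodes have too few ancestors, so we take their keys from the past of the walk.

**Lemma 3.** *There are a constant $R$ and words $\Lambda_f\in\{0,1\}^{b'}$, constructed from $\zeta$ and auxiliary randomness independently of $\sigma$, with two properties. First, $\Lambda_f=0$ whenever*
$$\zeta_{f-1}+\dots+\zeta_{f-i}\ge-8K\sqrt n\qquad\text{for all }1\le i\le R.\tag{10}$$
*Second, the words of any $k$ frames are independent and uniform, conditionally on the increments of those frames.*

*Proof.* For an integer interval $I=[i_0,i_1]$ with $i_0\ge1$, consider the event that
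$$\zeta_{f-i_0}+\dots+\zeta_{f-i}<-(8K+K_0i_0)\sqrt n\qquad\text{for some }i\in I.$$
Its probability $\pi_I$ is at least $1/2$ if $i_1$ is large in terms of $i_0$, uniformly in $n$. To see this, note that the steps $\zeta/\sqrt n$ have mean $0$, variance $1$ and size at most $K_0$. By optional stopping, their walk leaves $[-a,4(a+K_0)]$ at the bottom with probability at least $4/5$, in mean time at most $25(a+K_0)^2$.

Attach an independent uniform variable $\omega_f\in[0,1]$ to each frame. Let $z(f,I)=1$ if the event above occurs and $\omega_{f-i_0}\le1/(2\pi_I)$, and let $z(f,I)=0$ otherwise. This is a fair bit that depends only on the frames in $f-I$.

Put $r_0=1$. For $0\le g<k$, choose such an interval $I_{g,a,\beta}$ for each residue $a$ modulo $r_g$ and each $\beta\le b'$. Place these intervals beyond $2r_g$ and more than $r_g$ apart, and take $r_{g+1}$ beyond all of them. Set $R=r_k$, and let bit $\beta$ of $\Lambda_f$ be
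$$\sum_{g<k}z(f,I_{g,\,f\bmod r_g,\,\beta})\pmod2.$$
Condition (10) forces every term to vanish.

Take a nonempty sum of bits from $k$ given frames. Let bit $\beta$ of frame $f$ be a term with $f$ largest. For some $g<k$, none of the given frames $f'$ has $f-f'\in[r_g,r_{g+1})$. Put $I=I_{g,\,f\bmod r_g,\,\beta}$. Then $f-I$ contains none of the given frames.

No key in the sum other than $z(f,I)$ depends on the frames in $f-I$. Frames with $f-f'\ge r_{g+1}$ use only earlier data. Frames with $0<f-f'<r_g$ have a different residue, so they use intervals more than $r_g$ away from $I$, as do the other keys of $f$. Hence $z(f,I)$ is independent of the other terms and of the conditioning. ∎

We use $\Lambda_f$ for the shallow labels of frame $f$, and call the frame *marked* if $\Lambda_f=0$. In a marked frame every active node has label zero. The construction is periodic in law, and we make it stationary by a uniform random shift over one period.

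**Lemma 4.** *The resulting traffic is $k$-wise independent. This remains true if, from some depth onward, nodes are split independently by any rule whose conditional moments up to order $k$ are exactly $\mu_\alpha(X)$.*

*Proof.* Fix the shift, and consider a product of between $1$ and $k$ distinct steps. Condition on all labels, bits $\sigma$ and frame increments. Averaging inside the leaves gives a polynomial of degree at most $k$ in the leaf increments.

Now average over the splittings, one depth at a time from the bottom. The increments of children are linear in $X$ and $\Delta$, and each factor $\Delta^\alpha$ is replaced according to (9). Choosing the term $\mu_\alpha$ does not raise the degree. Choosing the term with $\epsilon_u$ lowers it by at least one, by (7). The coefficients of that term depend only on $\lambda_u$, $\sigma_u$ and the increment of the frame containing $u$.

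The terms with no factor $\epsilon_u$ add up to the polynomial obtained for independent steps. Its mean is zero, because the $\zeta_f$ are independent and have the correct moments.

Every other term contains factors $\epsilon_u$ for $i$ distinct nodes, with $1\le i\le k$. Its remaining factors depend only on the bits $\sigma_u$ of these nodes, the increments of their frames, and at most $k-i$ further frame increments. Its mean is zero by Lemmas 2 and 3. Under the modified rule, the terms with $\epsilon_u$ are simply absent at the affected depths. ∎

## IV. Statistics of Losses

Choose $J$ as large as possible subject to $8K(R+3)\sqrt n<L$. None of the constants above depends on $L$, so $n\asymp L^2$ and $J=O(\ln L)$.

Suppose the rule of Section III is used at all depths less than some $J'\le J$. Let $S_j$ be the linear interpolation of $S$ between the ends of the nodes of depth $j$. Let $F_j$ be the continuous function that agrees with $S$ at the ends of frames, changes linearly by $\zeta_fq^{-j}$ across each active node of depth $j$ in frame $f$, and is constant elsewhere. Define the *barrier*
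$$B=F_{J'}+K\sum_{j<J'}\sqrt{n_j}.$$
In a marked frame the walk stays essentially below this staircase and approaches it on the active set.

**Lemma 5.** *Let $t$ lie in a marked frame, and let $j\le J'$ be the largest depth of an active node of that frame containing $t$. With $E=C(\ln L+\sqrt{n_{J'}})$,*
$$-E-C\sqrt{n_j}\le S_{J'}(t)-B(t)\le E-\sqrt{n_j}.\tag{11}$$

*Proof.* On an active node of depth $i$ we have $F_{i+1}-F_i=\zeta_fq^{-i}\psi$. At each depth $i<j$, the node containing $t$ has label zero and $\varphi(t)=1$. Therefore
$$S_j(t)=F_j(t)+K\sum_{i<j}\sqrt{n_i}+O(J),$$
where $O(J)$ collects the rounding errors. By (8) and $|F_{J'}-F_j|\le K_0\sqrt{n_j}$, this gives $|S_{J'}(t)-B(t)|\le C(J+\sqrt{n_j})$. That proves the lower bound, and also the upper bound when $j\ge J'-1$.

Otherwise $t$ lies in an unselected child $v$ of the active node, and $F_{J'}=F_{j+1}$ on $v$. The function $\varphi$ of the parent vanishes at one end of $v$ at least. If $t$ is at distance at least $n_{j+1}/(2m)$ from both ends of $v$, then $\varphi(t)\le1-1/(2m)$. If it is closer to an end, the displacement of $v$ at $t$ is at most half the bound $(K+2K_0)\sqrt{n_{j+1}}$. In either case we save at least $K\sqrt{n_j}/(2m)=3K_0\sqrt{n_j}$. Using (8) at the remaining depths,
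$$S_{J'}(t)-B(t)\le O(J)+2K_0\sum_{i>j}\sqrt{n_i}-3K_0\sqrt{n_j}\le E-\sqrt{n_j}.\qquad∎$$

### Smooth losses: proof of (ii)

Take $J'=J$. Then $E=O(\ln L)$ and $|S-S_J|\le s$. By (8), within a frame $S$ stays within $4K\sqrt n$ of its initial value. Its range over $R+3$ frames is thus less than $L$.

Suppose the buffer is full at a time $t$ in frame $f$. By (B), $S(t)$ is the maximum of $S$ since the start of frame $f-R-1$. The values of $S$ at the starts of frames $f$ and $f-1$ are at least $S(t)-8K\sqrt n$. Both frames therefore satisfy (10) and are marked.

By (11), $S(t)\le B(t)+C\ln L$. Let $t'\le t$ be the latest time that belongs to an active leaf. It lies in frame $f$ or $f-1$, and $B(t')=B(t)$. So (11) also gives $S(t)\ge S(t')\ge B(t)-C\ln L$. We have shown that
$$|S(t)-B(t)|\le C\ln L\qquad\text{whenever }\ell_t=L.\tag{12}$$

Consider a window of length $N\le n$. By (B), its loss is the increment of $S$ between its first and last full times, or zero if there are none. By (12), this is at most the oscillation of $B$ over the window plus $C\ln L$.

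If $N\le n_j$, the window is covered by two nodes of depth $j$. The oscillation of $B$ is then at most
$$2K_0\sqrt n\,q^{-j}=2K_0\sqrt n\,(n_j/n)^D.$$
For the largest such $j\le J$ we have $n_j\le CN$. Hence
$$\mathcal L_N\le C\ln L+CL(N/L^2)^D,$$
which gives (2) by (6). A window with $n<N\le L^2$ is a union of boundedly many windows of length at most $n$. Finally, $\chi_N\le\langle\mathcal L_N^2\rangle/\langle\mathcal L_N\rangle$, so $\chi_N$ obeys any almost sure bound on $\mathcal L_N$. ∎

### Bursty losses: proof of (iii)

The walk now spends so much time near the barrier that rare spikes, placed independently, can account for a fixed fraction of all losses.

Choose $J'<J$ with $N/(2m)<n_{J'}\le N/2$. Let $h$ be the largest even integer not exceeding
$$\min\{c_0N,\ \sqrt N(L/\sqrt N)^\kappa\},$$
where $c_0$ is a small constant. By choosing $L_0$ and the constants in $C\ln L\le N\le cL^2$, we can make both $h/(\ln L+\sqrt N)$ and $L/h$ exceed any given constant. Put
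$$W=(L/h)^{2D-1}h^2/N,\qquad p=c_1/W,$$
with $c_1$ small. The definition of $\kappa$ gives
$$p\le c_1(\sqrt N/h)^{k_*}.\tag{13}$$

*The modified rule.* Each node of depth $J'$ is independently a *spike* with probability $p$. A spike has displacement $\pm h\varphi+e$ with a fair sign. Here $e$ is a point of the required lattice with $|e|\le1$, the same for both signs.

Odd powers of $h$ cancel in the moments $\nu'_\alpha$ of this displacement. So (13) gives $p|\nu'_\alpha|\le Cc_1n_{J'}^{|\alpha|/2}$. By Lemma 1, the other nodes of depth $J'$ can be split with moments $(\mu_\alpha-p\nu'_\alpha)/(1-p)$ and with $|\Delta|\le K_0\sqrt{n_{J'}}$.

At depths $j>J'$ we use moments $\mu_\alpha$ and $|\Delta|\le K_0\sqrt{n_j}$. This needs $|X|/n_j\le1/2$. At depth $J'+1$ the ratio is at most $1/4$ when $c_0$ is small and $s$ is large. It then increases by at most $\sum_j2mK_0/\sqrt{n_j}\le1/4$ in total.

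By Lemma 4 this traffic is $k$-wise independent. Up to an error $O(\sqrt N)$, the walk $S$ equals $S_{J'}$ outside spikes and $S_{J'}\pm h\varphi$ inside them. Enlarge $E$ to absorb this error. We may assume $E\le h/10$.

*A run of rising frames.* Since $\zeta_f/\sqrt n$ is bounded and has mean $0$ and variance $1$, there is $c_2>0$ with $\Pr(\zeta_f\ge c_2\sqrt n)\ge c_2$. Put $T=\lceil L/(c_2\sqrt n)\rceil=O(1)$.

Fix a frame $f$. With probability at least $c$, all frames from $f-T-R$ to $f$ have increment at least $c_2\sqrt n$. Condition on $\zeta$ and $\sigma$ within this event, and let $t_0$ be the start of frame $f-T$. The frames $f-T,\dots,f$ are marked, and $B$ is nondecreasing on them. On frame $f$ we have $B\ge S(t_0)+L$.

*Spikes that overflow.* Choose depths $j_1\le j_2\le J'$ with $n_{j_1}\asymp n_{j_2}\asymp h^2$, such that $\sqrt{n_{j_1}}\ge2h$ and $C\sqrt{n_{j_2}}\le h/10$ for the constant in (11).

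A *candidate* is a node of depth $J'$ inside an active node of depth $j_2$ in frame $f$. The number of candidates is $q^{j_2}n_{j_2}/n_{J'}\asymp WL/h$.

For a candidate $u$, let $B_u$ be the value of $B$ at its start. A *rival* of $u$ is a node of depth $J'$ between $t_0$ and $u$ that lies in an active node of depth $j_1$ at whose right end $B>B_u-2h$. Each active node of depth $j_1$ raises $B$ by at least $c_2\sqrt n\,q^{-j_1}$. So the number of rivals is at most
$$\Big(2+\frac{2hq^{j_1}}{c_2\sqrt n}\Big)\frac{n_{j_1}}{n_{J'}}\le CW.$$
For small $c_1$, with probability at least $p/4$ the node $u$ is an upward spike and none of its rivals is a spike.

On this event $S\le B_u+E$ from $t_0$ to the start of $u$. Outside spikes this follows directly from (11). An earlier spike is not a rival. Either it lies where $B\le B_u-2h$, or it lies outside the active nodes of depth $j_1$, where (11) provides a margin of $2h$. Its height $h$ is insufficient in both cases.

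At the top of $u$, on the other hand, (11) gives $S\ge B_u-E-h/10+h$. By (A), at least $h/2$ packets are lost during $u$.

Thus every frame contains on average at least $cpWL/h\ge cL/h$ nodes of depth $J'$ that lose at least $h/2$ packets. Each such node is contained in at least $N/2$ windows of length $N$, and a window contains at most $2m$ of these nodes. After the random shift,
$$\Pr(\mathcal L_N\ge h/2)\ge c\,\frac Lh\,\frac Nn\ge\frac{cN}{hL}.$$
Since $\langle\mathcal L_N\rangle\le CN/L$, we obtain $\chi_N\ge ch-CN/L$. The second term is negligible because $N/L\le\sqrt N$ and $h/\sqrt N$ is large. With (6), this proves (3). ∎

## V. Discussion and Conclusion

For independent traffic, the probability of a loss $M$ steps after a given loss decays as $M^{-1/2}$ for $1\ll M\ll L^2$ [1]. A loss is therefore followed on average by order $\sqrt N$ further losses within $N$ steps. For the traffic in (ii), it is followed by at most $C\ln L$ losses for every $N\le L^{1-2\gamma}$. The slowly decaying correlation is absent in this range, although the dropping rule is the same, the mean loss rate has the same order, and any $k$ arrivals have the same joint law.

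Equation (4) shows how far the independence assumption of [1] can be relaxed. Four orders of vanishing correlations fix the order of the mean loss. Further orders limit how bursty the losses can be, but no fixed number of them raises the lower exponent. At $N=L$, for example, independent traffic has compressibility of order $L^{1/2}$. For $k$-wise independent traffic the extremes are $L^{o(1)}$ and $L^{1/2+1/(2k_*-2)+o(1)}$.

The examples are extremal constructions tuned to the buffer size, and we do not suggest that measured traffic resembles them. Their constants grow very rapidly with $k$ and $1/\gamma$. We have determined the exponents, but not whether the logarithm in (2) and the factors involving $\gamma$ can be removed. It also remains open how fast $k$ must grow with $L$ to restore the $\sqrt N$ law.
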